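\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{a4wide}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\vol}{{\rm vol}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\title{A short proof of a corrected\\ central limit like theorem for Fourier sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Janzing, Shajarisales and Besserve asserts that the distribution of
the values of a normalized Fourier sum with real i.i.d.~coefficients approaches
a complex Gaussian, in probability, for every `well-behaved' pseudometric. In
this generality the assertion is false: every discrete coefficient distribution
admits a counterexample. For coefficients of variance one, we give a short proof
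of the assertion for all well-behaved pseudometrics if the coefficient
distribution has a non-zero absolutely continuous part, and for all coefficient
distributions if the pseudometric is weakly continuous at the Gaussian. No third
moment is needed.
\end{abstract}

The central limit theorem gives the limiting probability that a normalized sum
of i.i.d.~random variables lies in a set with negligible boundary. For arbitrary
Borel sets it may fail, since normalized sums of random signs never leave a
certain countable set. By a theorem of Prokhorov \cite{prokhorov}, it does hold
for all Borel sets if the distribution of the summands is \emph{non-singular},
that is, has a non-zero absolutely continuous part. This note concerns a limit
theorem for which the same distinction matters.

Throughout, $A_1,A_2,\dots$ are real i.i.d.~random variables on
$(\Omega,\Sigma,P_\Omega)$ with variance $1$ and arbitrary mean, and
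\[
\hat{A}^n_\nu:=\frac{1}{\sqrt{n}}\sum_{j=1}^n A_j e^{-2\pi i\nu j}.
\]
For fixed $\omega\in\Omega$, let $P_n=P_n(\omega)$ be the distribution of
$\nu\mapsto\hat{A}^n_\nu(\omega)$ under the Lebesgue measure $\lambda$ on an
interval of length $1$. We compare $P_n$ with the Gaussian $G$ on $\C$ that has
the density $e^{-|z|^2}/\pi$.

Gaussian limits for such value distributions go back to Salem and Zygmund
\cite{SZ}. For real trigonometric polynomials with centered coefficients having
a third moment, Angst and Poly \cite[Theorem~5]{AP} obtain almost sure
convergence even in total variation. This is impossible for $P_n$, which is
carried by a curve. Janzing, Shajarisales and Besserve \cite{JSB} considered the
following class of distances. Here
$\hat{P}_x:=\frac1k\sum_{l=1}^k\delta_{x_l}$ is the empirical distribution of
$x\in\C^k$, and $Q^k$ is the $k$-fold product of $Q$.

\begin{Definition}[well-behaved pseudometric, after \cite{JSB}]\label{def:well}
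A pseudometric $d$ on the Borel probability measures on $\C$ is well-behaved if,
given $\epsilon,\delta>0$, all sufficiently large $k$ satisfy
\[
Q^k\{x\in\C^k \mid d(Q,\hat{P}_x)\geq\epsilon\}\leq\delta
\qquad\mbox{for all } Q.
\]
\end{Definition}
The sets in this definition are understood to be Borel.\footnote{Then
$d(P_n,G)$ is measurable in $\omega$, because $\min\{1,d(P_n,G)\}$ is the limit
of $\int\min\{1,d(\hat{P}_x,G)\}\,dP_n^k(x)$ for $k\to\infty$. If $d$ is not
well-behaved, convergence in probability refers to outer probability.}
By Chebyshev's inequality, every bounded Borel function $f:\C\to\R$ yields an
example,
\[
d_f(Q,R):=\Big|\int f\,dQ-\int f\,dR\Big|.
\]

Theorem~1 of \cite{JSB} asserts that $d(P_n,G)\to0$ in probability for every
well-behaved $d$ whenever $\Exp[|A_1|^3]$ is finite. (The normalization of the
variance is implicit there.) This statement cannot be proved as it stands, since
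it is already false for random signs:

\begin{Proposition}[counterexample]\label{prop:counter}
If $A_1$ takes values in a countable set $S$, there is a well-behaved $d$ such
that almost surely $d(P_n,G)=1$ for all $n$.
\end{Proposition}

\noindent
Proof: Let $N\subset\C$ be the union of the curves
$\nu\mapsto n^{-1/2}\sum_{j=1}^n a_je^{-2\pi i\nu j}$ over all $n$ and all
$a\in S^n$. These are countably many compact sets of area zero, so $N$ is Borel
and $G(N)=0$. On the other hand, almost surely $P_n(N)=1$ for all $n$. Take
$d=d_f$, where $f$ is the indicator function of $N$. $\Box$

\vspace{0.3cm}
\noindent
The gap in \cite{JSB} is equation~(8) in the proof of Lemma~5, where convergence
in distribution is applied to an arbitrary measurable set. Thus either the
coefficients or the pseudometric must be restricted. We show that it suffices to
restrict one of the two:

\begin{Theorem}\label{thm:main}
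Let $A_1,A_2,\dots$ be real and i.i.d.~with variance $1$, and let $d$ be a
pseudometric. Then $d(P_n,G)\to0$ in probability in each of the following cases:
\begin{itemize}
\item[(a)] $d$ is well-behaved and the distribution of $A_1$ is non-singular;
\item[(b)] $d$ is weakly continuous at $G$, that is, $d(Q_n,G)\to0$ whenever
$Q_n\to G$ weakly.
\end{itemize}
\end{Theorem}

Case (a) is the full assertion of \cite{JSB} for non-singular coefficients, in
particular for all coefficients with a density. Case (b) includes the supremum
distance between distribution functions and the kernel mean distance of any
bounded continuous kernel. It also includes $\sup_B|Q(B)-R(B)|$ over any family
of convex Borel sets, because weak convergence to $G$ is uniform on such sets
\cite{rao}. We do not decide whether the assertion of \cite{JSB} holds for a
given singular distribution that is not discrete.

The proof rests on the fact that a well-behaved distance from $G$ can be tested
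with one fixed subset of $\C^k$, after which Markov's inequality finishes the
argument. It needs neither the mean ergodic theorem, used in \cite{JSB}, nor a
multivariate Berry--Esseen bound, used in \cite{JSB} and in recent quantitative
work \cite{kawada}. The idea of sampling $k$ frequencies is taken from
\cite{JSB}. For weak convergence alone, the argument is close to the classical
one with two frequencies (see \cite[Section~2.3]{AP} and Hoeffding's trick
\cite[Lemma~4.1]{DZ}). Unlike \cite{SZ,AP}, we do not prove almost sure
convergence and therefore need no rates. We know of no earlier valid proof of
case (a).

We begin with finitely many frequencies. Call $(\nu_1,\dots,\nu_k)$
\emph{generic} if the $r:=2k$ numbers
\[
z_l:=e^{-2\pi i\nu_l},\qquad z_{k+l}:=\bar{z}_l\qquad(l=1,\dots,k)
\]
are distinct. This holds for $\lambda^k$-almost all tuples and implies
$z_l\neq1$. Put $V_n:=(\hat{A}^n_{\nu_1},\dots,\hat{A}^n_{\nu_k})$ and identify
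$\C^k$ with $\R^r$, so that $\langle t,x\rangle={\rm Re}\sum_l\bar{t}_lx_l$. For
$t\in\C^k$, let $c_l:=\bar{t}_l/2$ and $c_{k+l}:=t_l/2$. Then
\begin{equation}\label{eq:proj}
\langle t,V_n\rangle=\frac{1}{\sqrt{n}}\sum_{j=1}^nA_j\,b_j(t)
\qquad\mbox{with}\qquad
b_j(t):=\sum_{l=1}^rc_lz_l^j\in\R.
\end{equation}
The next statement is standard in time series analysis and corresponds to
\cite[Lemma~4]{JSB}. It only requires summing geometric series.

\begin{Lemma}[joint Gaussian limit]\label{lem:weak}
For generic frequencies, $V_n$ converges in distribution to $G^k$. In
particular, every closed set $B\subset\C^k$ satisfies
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}P_\Omega\{V_n\in B\}\leq G^k(B).
\end{equation}
\end{Lemma}

\noindent
Proof: Fix $t$ and write $b_j=b_j(t)$. The sums $\sum_{j=1}^nw^j$ are bounded in
$n$ if $|w|=1$ and $w\neq1$. Hence
\[
\sum_{j=1}^nb_j=O(1),\qquad
\sum_{j=1}^nb_j^2=\sum_{l,l'=1}^rc_l\bar{c}_{l'}\sum_{j=1}^n(z_l\bar{z}_{l'})^j
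=\frac{n\|t\|^2}{2}+O(1).
\]
For $s\to0$ we have $\Exp[e^{isA_1}]=\exp(is\Exp[A_1]-s^2/2+o(s^2))$. Since the
$b_j$ are bounded, \eqref{eq:proj} gives
\[
\Exp[e^{i\langle t,V_n\rangle}]
=\exp\Big(\frac{i\Exp[A_1]}{\sqrt{n}}\sum_{j=1}^nb_j
-\frac{1}{2n}\sum_{j=1}^nb_j^2+o(1)\Big)\longrightarrow e^{-\|t\|^2/4},
\]
which is the characteristic function of $G^k$. L\'evy's continuity theorem and
the portmanteau theorem yield the two claims. $\Box$

\vspace{0.3cm}
\noindent
For case (a), and only there, we need \eqref{eq:limsup} for all Borel sets. This
is the step missing from \cite{JSB}. Much finer results of this kind, assuming
moments of all orders and a Doeblin condition, are proved in \cite{BCP} by a
Malliavin type calculus. Here a crude bound on densities suffices. We obtain it
by the usual splitting of a non-singular distribution (see
\cite[Section~2.1]{BCP}) and a variant of the H\"older argument for
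characteristic functions in \cite[Section~4]{RV}.

\begin{Lemma}[from closed sets to Borel sets]\label{lem:borel}
If the distribution of $A_1$ is non-singular and the frequencies are generic,
then \eqref{eq:limsup} holds for every Borel set $B\subset\C^k$.
\end{Lemma}

\noindent
Proof: It suffices to find a constant $C$ such that all Borel sets
$D\subset\C^k$ satisfy
\begin{equation}\label{eq:vol}
\limsup_{n\to\infty}P_\Omega\{V_n\in D\}\leq C\,\vol(D).
\end{equation}
Indeed, $B$ contains closed sets $F$ with $\vol(B\setminus F)$ arbitrarily
small, and we can apply Lemma~\ref{lem:weak} to $F$ and \eqref{eq:vol} to
$B\setminus F$.

By truncating the density of its absolutely continuous part, write the
distribution of $A_1$ as a mixture $p\rho+(1-p)\rho'$, where $0<p<1$ and $\rho$
has a bounded density. The modulus $\psi$ of the characteristic function of
$\rho$ is square integrable by Plancherel's theorem. Moreover,
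$\psi(s)\leq e^{-\gamma\min\{s^2,1\}}$ for some $\gamma>0$. Near $0$ this holds
because $\rho$ has finite positive variance, and elsewhere because $\psi$ is
continuous, smaller than $1$, and vanishes at infinity. For $m\geq2$ it follows
that
\begin{equation}\label{eq:psi}
\int\psi(s)^m\,ds\leq\int e^{-\gamma ms^2}ds+e^{-\gamma(m-2)}\int\psi(s)^2\,ds
=O(m^{-1/2}).
\end{equation}

We may generate each $A_j$ by letting an independent coin choose between $\rho$
and $\rho'$. Divide the indices $1,\dots,n$ into $\lfloor n/r\rfloor$ blocks of
$r$ consecutive indices and a remainder. By the law of large numbers, with
probability tending to $1$ there are $m:=\lfloor p^rn/(2r)\rfloor$ blocks
$J_1,\dots,J_m$ in which every coin has chosen $\rho$. Condition on any such
outcome of the coins. The $A_j$ remain independent, so by \eqref{eq:proj} and
the inequality of arithmetic and geometric means, the conditional characteristic
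function $\chi$ of $V_n$ satisfies
\begin{equation}\label{eq:amgm}
|\chi(t)|\leq\prod_{q=1}^m\prod_{j\in J_q}\psi\Big(\frac{b_j(t)}{\sqrt{n}}\Big)
\leq\frac1m\sum_{q=1}^m\prod_{j\in J_q}\psi\Big(\frac{b_j(t)}{\sqrt{n}}\Big)^m.
\end{equation}

The linear map $t\mapsto(b_1(t),\dots,b_r(t))$ of $\R^r$ is injective, because
the Vandermonde matrix $(z_l^j)_{j,l=1}^r$ is invertible. Let $\Delta>0$ be the
modulus of its determinant. Shifting all indices by $h$ composes this map with
the rotation $t_l\mapsto\bar{z}_l^{\,h}t_l$, which does not change $\Delta$. We
can therefore substitute $s_j=b_j(t)/\sqrt{n}$, $j\in J_q$, in the $q$th term of
\eqref{eq:amgm} and obtain
\[
\int|\chi(t)|\,dt\leq\frac{1}{\Delta}\Big(\sqrt{n}\int\psi(s)^m\,ds\Big)^r.
\]
By \eqref{eq:psi}, for large $n$ this is at most a constant $C$ that depends
neither on $n$ nor on the outcome of the coins. By Fourier inversion, $V_n$ has
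a conditional density bounded by $C$. Averaging over the coins gives
$P_\Omega\{V_n\in D\}\leq C\,\vol(D)+o(1)$, which is \eqref{eq:vol}. $\Box$

\vspace{0.3cm}
\noindent
Definition~\ref{def:well} enters through the following observation:

\begin{Lemma}[one set detects all distant distributions]\label{lem:test}
Let $d$ be well-behaved, $\epsilon>0$ and $0<\delta<1/2$. Then there is a $k$
such that the set
\[
B:=\{x\in\C^k\mid d(G,\hat{P}_x)\geq\epsilon\}
\]
satisfies $G^k(B)\leq\delta$, while $Q^k(B)\geq1/2$ whenever
$d(Q,G)\geq2\epsilon$.
\end{Lemma}

\noindent
Proof: Take $k$ from Definition~\ref{def:well}. The first claim is the case
$Q=G$. If $d(Q,G)\geq2\epsilon$, then by the triangle inequality $B$ contains
every $x$ with $d(Q,\hat{P}_x)<\epsilon$, so $Q^k(B)\geq1-\delta$. $\Box$

\vspace{0.3cm}
\noindent
This also shows that case (b) covers the obvious repair of the argument in
\cite{JSB}, which is to assume that $d$ is well-behaved and that
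$x\mapsto d(G,\hat{P}_x)$ is continuous almost everywhere for each $k$. In that
situation $B$ differs from its closure by a null set. If $Q_n\to G$ weakly, we
get $\limsup_nQ_n^k(B)\leq\delta<1/2$, and thus $d(Q_n,G)<2\epsilon$ for large
$n$.

\vspace{0.3cm}
\noindent
It remains to deduce Theorem~\ref{thm:main}. Let $d$ be well-behaved and take
$\epsilon,\delta,k,B$ as in Lemma~\ref{lem:test}. For fixed $\omega$, the
distribution of $V_n$ under $\lambda^k$ is $P_n^k$. Markov's inequality and
Fubini's theorem therefore give
\[
P_\Omega\{d(P_n,G)\geq2\epsilon\}\leq2\,\Exp[P_n^k(B)]
=2\int P_\Omega\{V_n\in B\}\,d\lambda^k(\nu_1,\dots,\nu_k).
\]
If $B$ satisfies \eqref{eq:limsup} for all generic frequencies, the reverse
Fatou lemma yields
\begin{equation}\label{eq:final}
\limsup_{n\to\infty}P_\Omega\{d(P_n,G)\geq2\epsilon\}\leq2\,G^k(B)\leq2\delta.
\end{equation}
In case (a), Lemma~\ref{lem:borel} supplies \eqref{eq:limsup}. Since $\epsilon$
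and $\delta$ are arbitrary, this case is proved.

For case (b), apply the same argument to $d_f$ with $f$ bounded and continuous.
Now $B$ is closed, so Lemma~\ref{lem:weak} alone gives \eqref{eq:final}, and
$d_f(P_n,G)\to0$ in probability. The weak topology is metrizable and is
generated by these $d_f$. Hence, if $d$ is weakly continuous at $G$ and
$\epsilon>0$, there are an $\eta>0$ and finitely many bounded continuous
functions $f_1,\dots,f_u$ such that $\max_id_{f_i}(Q,G)<\eta$ implies
$d(Q,G)<\epsilon$. Consequently
\[
P_\Omega\{d(P_n,G)\geq\epsilon\}\leq
\sum_{i=1}^uP_\Omega\{d_{f_i}(P_n,G)\geq\eta\}\longrightarrow0.\qquad\Box
\]

\begin{thebibliography}{9}

\bibitem{prokhorov}
Yu.~V. Prokhorov.
A local theorem for densities (in Russian).
{\em Doklady Akademii Nauk SSSR}, 83:797--800, 1952.

\bibitem{SZ}
R.~Salem and A.~Zygmund.
Some properties of trigonometric series whose terms have random signs.
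{\em Acta Mathematica}, 91:245--301, 1954.

\bibitem{AP}
J.~Angst and G.~Poly.
Variations on Salem--Zygmund results for random trigonometric polynomials.
Application to almost sure nodal asymptotics.
arXiv:1912.09928, 2019.

\bibitem{JSB}
D.~Janzing, N.~Shajarisales, and M.~Besserve.
A central limit like theorem for Fourier sums.
arXiv:1707.06819, 2017.

\bibitem{rao}
R.~Ranga Rao.
Relations between weak and uniform convergence of measures with applications.
{\em Annals of Mathematical Statistics}, 33:659--680, 1962.

\bibitem{kawada}
S.~Kawada.
Universal radial laws for random polynomials: Erd\H{o}s Problem \#522 and
non-universal fluctuations.
arXiv:2610.11324, 2026.

\bibitem{DZ}
L.~D\"umbgen and P.~Zerial.
On low-dimensional projections of high-dimensional distributions.
arXiv:1107.0417, 2011.

\bibitem{BCP}
V.~Bally, L.~Caramellino, and G.~Poly.
Convergence in distribution norms in the CLT for non identical distributed
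random variables.
arXiv:1606.01629, 2016.

\bibitem{RV}
M.~Rudelson and R.~Vershynin.
Small ball probabilities for linear images of high dimensional distributions.
arXiv:1402.4492, 2014.

\end{thebibliography}

\end{document}
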